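# The Exact Cycle Counting Power of Graph Neural Networks with Adjacent Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph MPNNs mark a root node and count cycles up to length 4 at node level. I²-GNNs also mark a neighbor of the root and reach length 6. Each further adjacent identifier costs only a factor of the node degree, so it is natural to ask how far this idea can be pushed. We answer the question exactly. With $k$ identifiers on a connected set, the longest cycle that can be counted at node level has length
$$k-1+\min_{t\ge1}\big(3t+\lceil k/t\rceil\big)=k+2\sqrt{3k}+O(1),$$
and the limit at graph level is larger by exactly 3. The progression $4,6,8,\dots$ therefore holds for seven identifiers and breaks at the eighth. The proof rests on a sharp bound for connected feedback vertex sets in Eulerian multigraphs. We also show that replacing the MPNN by $w$-FWL moves the limit only to $k+\Theta(w+\sqrt{wk})$. If the identifiers are placed along a walk, the node-level limit drops to $k+(6+o(1))\log_2k$.

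## 1 Introduction

Cycle counting is a standard measure of the representational power of Graph Neural Networks (GNNs). Message Passing Neural Networks (MPNNs) cannot count even triangles. A popular remedy is to run an MPNN on many copies of the graph, each with a few nodes marked by identifiers. Huang et al. (2023) proved that one identifier counts cycles up to length 4 at node level. Their I²-GNNs put a second identifier on a neighbor of the root and count cycles up to length 6.

Adjacency is what makes this construction affordable. For fixed $k$, a $d$-regular graph with $N$ nodes has $N^k$ tuples of $k$ nodes, but only $\Theta(Nd^{k-1})$ connected ones. Yan et al. (2024) accordingly extended I²-GNNs to connected $k$-tuples. With an MPNN encoder, their guarantee covers cycles up to length $k+2$.

However, the second identifier of I²-GNNs gains *two* units of cycle length. If every identifier did the same, $L$-cycles could be counted with about $Nd^{L/2}$ marked graphs, far fewer than the $Nd^{L-1}$ walks inspected by direct enumeration. We show that this fails, and that the true exponent is $L-2\sqrt{3L}+O(1)$.

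**Main contributions.** We call the model with $k$ adjacent identifiers I$^k$-GNN.

- We determine, for every $k$, **exactly** which cycles I$^k$-GNNs can count at node level and at graph level. The counter-examples are explicit, have $O(L)$ nodes, and have maximum degree at most 8.
- We determine the trade-off between identifiers and the order of the base encoder, up to absolute constant factors in the gain over $k$.
- We show that three natural ways of placing identifiers, all equal to I²-GNNs when $k=2$, behave very differently. At node level, the gain over $k$ is about $2\sqrt{3k}$ for connected sets, about $6\log_2k$ for walks, and at most 7 for paths.

## 2 Preliminaries

Input graphs are finite, simple and undirected, and $N(v)$ is the set of neighbors of $v$. A cycle always has at least three nodes, even in a multigraph. The *trace* of a walk is the simple graph formed by its nodes and edges.

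We use the notion of counting from Huang et al. (2023).

**Definition 2.1 (Counting).** A class of networks can count $L$-cycles *at node level* if any two nodes, possibly of different graphs, that lie on different numbers of $L$-cycles are separated by some network in the class. It can count them *at graph level* if the same holds for any two graphs with different numbers of $L$-cycles.

We write $w$-FWL for the $w$-dimensional folklore Weisfeiler-Leman test. Thus 1-FWL is color refinement, which matches MPNNs.

## 3 Counting power of I$^k$-GNNs

### 3.1 The model

A tuple $\mathbf v=(v_1,\dots,v_j)$ is *admissible* if every entry after the first is adjacent to an earlier entry. Repetitions are allowed.

For each admissible $k$-tuple, an I$^k$-GNN gives every node $u$ the features $\mathbb 1_{u=v_1},\dots,\mathbb 1_{u=v_k}$. It runs an MPNN on this marked graph and pools the node states into $h_{\mathbf v}$. The identifiers are then removed one at a time:
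$$h_{\mathbf v}=R_j\big(\{\!\{h_{(\mathbf v,u)}:(\mathbf v,u)\text{ admissible}\}\!\}\big),\qquad |\mathbf v|=j=k-1,\dots,0. \tag{1}$$
Node representations are obtained at $j=1$ and the graph representation at $j=0$. Depth, update functions and readouts are unrestricted. Different marked graphs interact only through (1).

The cases $k=1$ and $k=2$ are Subgraph MPNNs and I²-GNNs. We run the MPNN on the whole graph. This only strengthens the negative results, since an MPNN can recover ego-networks and distance labels from the identifiers. The positive results inspect only the $\lfloor L/2\rfloor$-hop ego-network of $v_1$.

### 3.2 The exact limit

With $t$ ranging over positive integers, put
$$\lambda(k)=k-1+\min_{t\ge1}\big(3t+\lceil k/t\rceil\big).$$

**Theorem 3.1.** *Let $k\ge2$ and $L\ge3$. I$^k$-GNNs can count $L$-cycles at node level if and only if $L\le\lambda(k)$. They can count $L$-cycles at graph level if and only if $L\le\lambda(k)+3$.*

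| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 100 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Node level | 4 | 6 | 8 | 10 | 12 | 14 | 16 | **17** | 19 | 20 | 134 |
| Graph level | 7 | 9 | 11 | 13 | 15 | 17 | 19 | **20** | 22 | 23 | 137 |

For $k=1$, the formula reproduces the known values 4 (Huang et al., 2023) and 7 (Zhang et al., 2024).

The obstruction is easy to see for I²-GNNs. Join a root to two nodes $x,y$, and join both of these to two *ports*. In one graph the ports are opposite nodes of a hexagon. In the other they lie on two disjoint triangles. The root is on four 7-cycles in the first graph and on none in the second. Yet marking the root and a neighbor leaves the graphs equivalent under color refinement.

For larger $k$, we space $t$ layers of such gadgets around a ring and couple them by a parity constraint. The identifiers must enter **every layer** to learn the parity. Since they are connected, they can skip only one of the $t+1$ gaps. Each layer adds 3 to the cycle length, and the skipped gap has length about $k/t$. This explains the expression $3t+\lceil k/t\rceil$.

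The main work is to show that no other construction does better. A *guard* of a multigraph is a nonempty node set that induces a connected subgraph and meets every cycle. In other words, it is a connected feedback vertex set. With $t$ ranging over integers, put
$$\varphi(x)=\max_{t\ge0}\frac{t(x-3t)}{t+1}.$$

**Theorem 3.2.** *Let $M$ be a connected loopless multigraph with $L$ edges and all degrees even. Then $M$ has a guard with at most $\varphi(L-3)+1$ nodes. Every node of $M$ lies in a guard with at most $\varphi(L)+1$ nodes.*

Rings with evenly spaced pendant triangles show that both bounds are sharp. The proofs are in Appendices A–C.

## 4 Stronger encoders and other placements

One may hope to remove the obstruction with a stronger base GNN. In an I$^k$-GNN *with a $w$-FWL encoder*, the representation of a $k$-tuple may be any function of the $w$-FWL class of the marked graph.

**Theorem 4.1.** *There is an absolute constant $c$ such that the following holds for all $k,w\ge1$, at both node and graph level. I$^k$-GNNs with a $w$-FWL encoder can count $L$-cycles if $L\le k+\max(w,\sqrt{wk})$, and cannot if $L\ge k+c\max(w,\sqrt{wk})$.*

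Thus, for every encoder of fixed order, an adjacent identifier gains asymptotically **one** unit of cycle length.

We can also change the admissible tuples. *Walk* I$^k$-GNNs require $v_{j+1}\in N(v_j)$. *Path* I$^k$-GNNs further require the entries to be distinct. Both use an MPNN encoder.

**Theorem 4.2.** *Let $k\ge6$. At node level:*

1. *Walk I$^k$-GNNs can count $L$-cycles if $L\le k+6\log_2k-18\log_2(6\log_2k)-7$.*
2. *They cannot count $L$-cycles if $L\ge k+6\log_2(k+2)$.*
3. *Path I$^k$-GNNs cannot count $L$-cycles if $L\ge k+8$.*

For fixed $k$ and large $d$, all three placements produce $\Theta(Nd^{k-1})$ marked graphs. Allowing a new identifier to branch from any earlier one therefore increases the counting power without changing this exponent. The proofs are in Appendix D.

## 5 Related Works

**GNNs with several identifiers.** The closest work is that of Yan et al. (2024). They show that connected $k$-tuples with a $w$-FWL encoder count all connected patterns on $k+w+1$ nodes. This is tight for cliques, but it does not determine the answer for cycles. Qian et al. (2022) study unrestricted $k$-tuples and also suggest identifiers along an explored path. Papp and Wattenhofer (2022) study counting with several marked nodes, and Soeteman and ten Cate (2025) study nested individualization.

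**Homomorphism counts.** Subgraph counts are linear combinations of homomorphism counts (see Curticapean et al., 2017). Neuen (2024) and Lanzinger and Barceló (2024) use this to characterize the patterns counted by $w$-FWL. Zhang et al. (2024) show that $k$ unrestricted identifiers count homomorphisms from exactly the graphs with a feedback vertex set of size at most $k$. Lemma B.1 adapts the positive direction of their result to connected sets.

**GNNs' power of counting cycles.** The 2-FWL test counts cycles up to length 7 (Fürer, 2017; Arvind et al., 2020). Zhou et al. (2023) and Paolino et al. (2024) give other local architectures with cycle counting guarantees. Our basic gadget is the pair of a hexagon and two triangles, which Huang et al. (2023) also use. The movable parity twist is the idea of Cai, Fürer and Immerman (1992).

## 6 Conclusion

We have found the exact limit of the adjacent-identifier approach behind I²-GNNs. Its gain of two per identifier lasts until $k=7$ and then decays to one on average. The constants in Theorem 4.1 and the $O(\log\log k)$ gap in Theorem 4.2 remain open.

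## A Proof of Theorem 3.2

Let $\tau(M)$ be the minimum size of a guard, minus one.

Suppose that a triangle with two new nodes is attached at a node $u$. Then some minimum guard contains $u$ and neither new node. Indeed, a guard avoiding $u$ lies inside the triangle and can be replaced by $\{u\}$, while a guard containing $u$ does not need the new nodes. The second claim of the theorem therefore follows from the first by attaching a triangle at the given node.

We prove $\tau(M)\le\varphi(L-3)$. The function $\varphi$ is nonnegative and nondecreasing. For $x\ge3$ its maximum is attained at some $t\ge1$, so
$$\varphi(y)\ge\varphi(x)+(y-x)/2\qquad(y\ge x\ge3). \tag{2}$$

Choose a counter-example $M$ with the fewest edges and, subject to this, the most nodes. It has no three parallel edges, and no node whose only edges are a parallel pair. Otherwise we could delete two of the three edges, or that node, and a guard of the result would guard $M$.

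**The kernel.** Call nodes of degree at least 4 *branch nodes*. There is one, since otherwise $\tau(M)=0$. Hence every cycle contains one.

The edges of $M$ split into *threads*: paths or cycles that start and end at branch nodes and whose inner nodes have degree 2. A closed thread has length at least 3, and we call its branch node a *terminal*. The *kernel* $K$ is the multigraph on the branch nodes whose edges are the non-closed threads, weighted by length. It is connected, and all its cuts have even size.

We use two facts. They also apply to the part of $M$ corresponding to a connected induced subgraph of $K$.

**(a)** Let $T$ be a spanning tree of $K$ with total length $\ell(T)$. The set $V(T)$ of its $\ell(T)+1$ nodes in $M$ is a guard. It remains a guard after deleting one non-terminal leaf, because a cycle with a single branch node is a closed thread.

**(b)** Let $e_j$ be the number of edges of $K$ with length at least $j$. Let $c_j+1$ be the number of components left after deleting them. The total length of $K$ is $\sum_{j\ge1}e_j$. By Kruskal's algorithm, a minimum spanning tree has length $\sum_{j\ge1}c_j$.

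**Step 1. Each side of a 2-edge cut of $K$ contains a terminal.**

Suppose not, and let $C$ be a minimal terminal-free side. Then $|C|\ge2$, and at least four threads leave every nonempty proper subset of $C$.

Let $H\subseteq M$ consist of $C$ and the threads with both ends in $C$. Let $m$ be its number of edges and $h$ the length of its longest thread. Exactly two edges join $H$ to the rest of $M$. Call their ends in $C$ $u$ and $v$, where possibly $u=v$. Every cycle meeting both $H$ and its complement contains $u$.

A partition of $C$ into $c+1\ge2$ parts is crossed by at least $(4(c+1)-2)/2=2c+1$ threads. So $H$ is connected, and within $K[C]$ we have $e_j\ge2c_j+1$ for all $j\le h$. By (b), every minimum spanning tree $T$ of $K[C]$ satisfies
$$2\ell(T)\le m-h. \tag{3}$$
Moreover $m\ge4$, because $H$ has at least $2|C|-1$ threads and $m=3$ would give a triple edge. Also $L-m\ge4$, because some branch node lies outside $C$.

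*Case 1: some minimum spanning tree $T$ has a leaf $z\notin\{u,v\}$.* Contract $H$ to a single node and attach a triangle there. The result $M'$ has $L'=L-m+3$ edges, where $7\le L'<L$.

Take a minimum guard of $M'$ containing the contracted node and neither new triangle node. Replace the contracted node by $V(T)\setminus\{z\}$. This set contains $u,v$ and guards $H$, so we obtain a guard of $M$. By (3),
$$\tau(M)\le\tau(M')+\ell(T)-1\le\varphi(L'-3)+(L-L')/2.$$
By (2), this contradicts the choice of $M$.

In the remaining cases $u\ne v$, and every minimum spanning tree is a path from $u$ to $v$.

*Case 2: $h\ge2$.* Replace $H$ by a single edge $uv$ and attach a triangle at $u$. The result $M'$ has even degrees and $L'=L-m+4$ edges, where $8\le L'\le L$. If $L'=L$, then $H$ consists of three threads of lengths $1,1,2$, so $M'$ has more nodes than $M$. In either event, $M'$ satisfies the theorem.

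Take a minimum guard of $M'$ containing $u$ and neither new triangle node. Add the $\ell(T)-1$ inner nodes of the path $T$. The result is connected in $M$ and contains $V(T)\setminus\{v\}$, which guards $H$. Hence it guards $M$. Since $\ell(T)-1\le(m-4)/2=(L-L')/2$, we obtain the same contradiction.

*Case 3: $h=1$.* Now every spanning tree of $H$ is a path from $u$ to $v$. Let $x_0,x_1,\dots$ be one of them. An edge $x_ix_j$ with $j\ge i+2$ could replace $x_ix_{i+1}$ and make $x_{i+1}$ a leaf. So the underlying simple graph of $H$ is this path. Every cut of $H$ has at least three edges, which gives a triple edge. This completes Step 1.

Let $p$ be the number of terminals.

**Step 2. The case $p\ge2$.**

Put $t=p-1$. In a partition of $K$ into $c+1\ge2$ parts, at least two threads leave each part. By Step 1, at least four leave each terminal-free part. The number of crossing threads is therefore at least
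$$\max(c+1,\ 2c+1-t)\ \ge\ c\,(t+1)/t,$$
where we use the first term if $c\le t$ and the second otherwise. Thus $c_j\le\frac t{t+1}e_j$ for every $j$. The closed threads contain at least $3p$ edges, so (a) and (b) give
$$\tau(M)\le\frac t{t+1}(L-3-3t)\le\varphi(L-3).$$

**Step 3. The case $p\le1$.**

It suffices to show that $\tau(M)=0$ or $2\tau(M)\le L-6$. Let $a$ be the number of branch nodes. If $a=1$, then $\tau(M)=0$.

Otherwise $K$ is 4-edge-connected by Step 1. Hence $e_j\ge2c_j+2$ whenever $c_j\ge1$, and
$$D:=\sum_j(e_j-2c_j)\ \ge\ \sum_j\min(e_j,2)\ \ge\ 2.$$
Deleting a non-terminal leaf from a minimum spanning tree gives $2\tau(M)\le L-3p-D-2$. We are done unless $p=0$ and $D\le3$.

In that case all threads are single edges, except possibly one of length 2. Take a spanning tree of $K$ that avoids the exceptional thread. If $a=2$, deleting a leaf gives $\tau(M)=0$.

If $a\ge3$, there are at least two different pairs of nodes whose deletion leaves the tree connected. Delete such a pair that is not the pair of ends of the exceptional thread. At most three nodes of $M$ now lie outside the tree, and they do not form a triangle. Since $L\ge2a$, we get $2\tau(M)\le2(a-3)\le L-6$. ∎

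## B From guards to cycle counts

**Lemma B.1.** *Consider connected or walk placement, with an MPNN encoder ($w=1$) or a $w$-FWL encoder. Suppose that the trace $F$ of every closed walk of length $L$ has an admissible tuple $\mathbf s$ of length at most $k$ such that $F-\mathbf s$ has treewidth at most $w$. Then the model can count $L$-cycles at graph level. If $\mathbf s$ can always be chosen to start at the first node of the walk, the model can count them at node level.*

*Proof.* By Möbius inversion over partitions of the nodes of $C_L$, the number of injective homomorphisms $C_L\to G$ is a fixed linear combination of the numbers $\hom(F,G)$. Here $F$ ranges over the loopless quotients of $C_L$, which are the traces of closed $L$-walks. The same identity holds when a fixed node of $C_L$ must map to a given node of $G$. It thus suffices to compute these homomorphism counts.

Extend $\mathbf s$ to an admissible $k$-tuple of $F$. Every homomorphism maps $\mathbf s$ to an admissible tuple $\mathbf v$ of $G$. Let $n(\mathbf v)$ be the number of homomorphisms with $\mathbf s\mapsto\mathbf v$. Sum readouts in (1) turn the numbers $n(\mathbf v)$ into the required counts, rooted at $s_1$ or unrooted.

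We have $n(\mathbf v)=0$ unless $s_j\mapsto v_j$ is a well-defined homomorphism on $F[\mathbf s]$. One round of message passing and pooling checks this. If it is, then $n(\mathbf v)$ counts the homomorphisms $F-\mathbf s\to G$ that send the neighbors of each $s_j$ to neighbors of $v_j$.

Color each node of $G$ by the set of identifiers adjacent to it. Then $n(\mathbf v)$ is a sum of color-preserving homomorphism counts from graphs of treewidth at most $w$. Such counts are determined by $w$-FWL (Dvořák, 2010). For forests, an MPNN computes them by the usual recursion from the leaves. ∎

**Proof of Theorem 3.1, positive part.** We have $L\le\lambda(k)$ if and only if $L<k+3t+k/t$ for all $t\ge1$. This is equivalent to $\varphi(L)<k$.

The steps of a closed $L$-walk form a multigraph as in Theorem 3.2. So if $L\le\lambda(k)$, its first node lies in a guard with at most $k$ nodes. If $L\le\lambda(k)+3$, some guard has at most $k$ nodes. A guard can be listed as an admissible tuple starting at any of its nodes, and deleting it leaves a forest. Lemma B.1 applies. ∎

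## C Counter-examples

### C.1 The ring construction

Let $A_0,A_1$ be $w$-FWL-equivalent colored graphs on the same node set, where the color marks a common set of *ports*. The color is used only to describe the construction.

Let $a_\sigma(z)$ be the generating function, by length, of directed port-to-port paths in $A_\sigma$, including those of length zero. Assume that
$$a_0(z)-a_1(z)=\gamma z^m+\text{higher terms},\qquad\gamma\ne0.$$
The *basic pair*, for $w=1$, is a hexagon with two opposite ports and two triangles with one port each. In both graphs, a port has two non-port neighbors, and a non-port has one neighbor of each kind. So color refinement does not separate them. Here $a_0=2+4z^3$ and $a_1=2$, so $m=3$.

Take a ring of *positions* $\mathbb Z_n$ and a nonempty set $Q\subset\mathbb Z_n$ of *layers*. In the rooted version, position $0\notin Q$ is reserved for the root. The layers and the root position are called *stations*, and the arcs between consecutive stations are *gaps*. We require at least two stations and at least two edges in every gap. In the unrooted version, we also require the gap lengths to differ by at most one.

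For $\varepsilon\in\mathbb F_2^Q$, define $G(\varepsilon)$ as follows.

- Each non-station position $x$ has two nodes $(x,0)$ and $(x,1)$. Within a gap, $(x,\alpha)$ is adjacent to $(x+1,\alpha)$. This gives two *strands*.
- Each layer $q$ has four *gadgets*, indexed by $\alpha,\beta\in\mathbb F_2$. Gadget $(\alpha,\beta)$ is a copy of $A_{\alpha+\beta+\varepsilon_q}$. All its ports are adjacent to the *attachment nodes* $(q-1,\alpha)$ and $(q+1,\beta)$.
- The root, if present, is adjacent to $(-1,0)$ and $(1,0)$.

Write $1_q$ for the unit vector at $q$. Swapping the strands in a gap between layers $q$ and $q'$, and permuting their gadgets accordingly, gives an isomorphism
$$G(\varepsilon)\cong G(\varepsilon+1_q+1_{q'}). \tag{4}$$
It preserves positions and fixes all nodes outside that gap and its two layers. Up to isomorphism there are thus only two graphs, $G_{\rm even}$ and $G_{\rm odd}$, according to the parity of $\varepsilon$.

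In the rooted version, we consider only tuples starting at the root and cycles through the root.

**Lemma C.1.** *Fix any of the three placements. Suppose that, in every $G(\varepsilon)$, no admissible tuple of length at most $k$ meets all layers. Then every network with a $w$-FWL encoder gives the same representation to $G_{\rm even}$ and $G_{\rm odd}$, or to their roots in the rooted version.*

*Proof.* We show by downward induction on $|\mathbf v|$ that if $\mathbf v$ misses layer $q$, then $h_{\mathbf v}$ is the same in $G(\varepsilon)$ and $G(\varepsilon+1_q)$. The nodes of $\mathbf v$ have the same neighborhoods in both graphs. So admissibility and the candidates for the next identifier also agree.

Let $|\mathbf v|=k$. Two graphs are $w$-FWL-equivalent exactly when Duplicator wins the bijective $(w+1)$-pebble game (Cai et al., 1992; Hella, 1996). Duplicator plays the identity outside layer $q$, and a winning strategy for $A_0,A_1$ inside each of its four gadgets. This wins, because the gadgets contain no identifier and the outside neighbors of a gadget node depend only on its gadget and on whether it is a port.

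Now let $|\mathbf v|<k$, and fix a position $x$ that contains candidates. All extensions of $\mathbf v$ by a candidate at $x$ miss a common layer $q'$. By induction, their multiset of representations is the same in $G(\varepsilon)$ and $G(\varepsilon+1_{q'})$.

The positions of $\mathbf v$ form a possibly empty arc that avoids $q$ and $q'$. So $q$ and $q'$ are joined by an arc avoiding $\mathbf v$, and in particular avoiding the root. Applying (4) along this arc gives an isomorphism $G(\varepsilon+1_{q'})\cong G(\varepsilon+1_q)$ that fixes $\mathbf v$ and preserves positions. Hence the multiset at $x$ is also the same in $G(\varepsilon+1_q)$. Taking the union over $x$ completes the induction. ∎

**Lemma C.2.** *$G_{\rm even}$ and $G_{\rm odd}$ have different numbers of cycles of length $L=n+m|Q|$.*

*Proof.* We show that the sum of these counts over all $\varepsilon$, with sign $(-1)^{\sum_q\varepsilon_q}$, is nonzero.

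Cycles contained in one gadget and its two attachment nodes avoid the root. In the unrooted version, they cancel when we flip another coordinate of $\varepsilon$.

Every other cycle meets each gadget in at most one path, which it enters from one attachment node and leaves through the other. Shrinking each gadget to a point turns it into a cycle $Z$ of a graph that does not depend on $\varepsilon$. The signed generating function of the cycles giving $Z$ is
$$z^{|Z|}\prod_{q\in Q}\big(a_0^{\,i_q}a_1^{\,j_q}-a_1^{\,i_q}a_0^{\,j_q}\big).$$
Here $i_q$ and $j_q$ count the gadgets of layer $q$ on $Z$ with $\alpha=\beta$ and $\alpha\ne\beta$, respectively. Each factor is divisible by $a_0-a_1$, and it vanishes if $Z$ misses the layer. So a contribution to $z^L$ requires that $Z$ meets every layer and $|Z|\le n$.

The projection of such a $Z$ uses every edge of $\mathbb Z_n$. In the rooted version, this holds because it crosses position 0 exactly once. In the unrooted version, a projection missing an edge would traverse twice an arc with all layers in its interior. Its length would be at least $2(n-\lceil n/2\rceil+2)>n$.

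Thus $Z$ visits every position exactly once. It changes strand an even number of times, so the product equals $(a_0-a_1)^{|Q|}$. Such cycles $Z$ exist, and each contributes $\gamma^{|Q|}\ne0$. ∎

### C.2 Proof of Theorem 3.1, negative part

Let $t$ attain the minimum in $\lambda(k)$, and take any $n\ge k+\lceil k/t\rceil$. Then $n\ge2(t+1)$. This is clear for $t=1$. For $t\ge2$, comparison with $t=1$ gives $3t\le k+2$, so $k>t$ and $n\ge k+2\ge3t\ge2(t+1)$.

Place $t+1$ stations as evenly as possible and use the basic pair. An arc containing all stations has at least
$$n-\Big\lceil\frac n{t+1}\Big\rceil+1=\Big\lfloor\frac{tn}{t+1}\Big\rfloor+1>k$$
positions. So Lemma C.1 applies to both versions.

The rooted version has $t$ layers. By Lemma C.2, node-level counting fails at $L=n+3t$, which ranges over all $L>\lambda(k)$. The unrooted version has $t+1$ layers, so graph-level counting fails for all $L>\lambda(k)+3$. ∎

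## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

**Positive part.** Let $F$ be the trace of a closed walk $x_0,\dots,x_L$. If $F$ has at most $k$ nodes, mark all of them. Otherwise put $s=L-k\ge1$. The indices $1,\dots,L-1$ contain $\lceil k/s\rceil$ disjoint blocks of $s$ consecutive indices.

If every block had at most $s-w$ distinct nodes, then $F$ would have at most $L-w\lceil k/s\rceil$ nodes. This is at most $k$, because $s\le\max(w,\sqrt{wk})$.

So some block has at least $s-w+1$ distinct nodes. Its trace is a tree plus at most $w-1$ edges, and has treewidth at most $w$. The other $k$ indices modulo $L$ give a connected set containing $x_0$. Deleting this set leaves a subgraph of the block's trace. Lemma B.1 applies.

**Negative part.** Neuen (2024) proved that $w$-FWL determines the number of copies of a pattern if and only if all its homomorphic images have treewidth at most $w$. Cubic expanders provide a connected graph with $O(w)$ edges and treewidth greater than $w$ (Grohe and Marx, 2009). A walk traversing every edge twice shows that this graph is a homomorphic image of a path of length $O(w)$.

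Hence there are $w$-FWL-equivalent graphs $A_0,A_1$ with different numbers of paths of some length $O(w)$. Declare all their nodes to be ports, so that $m=O(w)$.

Use the unrooted ring with $t+1$ layers, where $t=\lceil\sqrt{k/w}\rceil$, and any $n\ge k+\lceil k/t\rceil+2(t+1)$. As in Appendix C.2, graph-level counting fails for every
$$L\ge k+\lceil k/t\rceil+(m+2)(t+1)=k+O(w+\sqrt{wk}).$$
Node-level counting then fails too, since the node counts determine the graph count. ∎

### D.2 Proof of Theorem 4.2, parts 2 and 3

We use rooted rings with the basic pair.

**Walks.** Put $n=k+2$, and let $h$ be the largest integer with $2^{h+1}+4\le n$. Place layers at $\pm2,\pm4,\dots,\pm2^h$ and at $\lfloor n/2\rfloor$. There are $t=2h+1\le2\log_2n-1$ layers.

Consider a gap of length $g$. Let $a,b$ be the lengths of the two arcs from the root to its ends, so that $a+b+g=n$. By construction, $2\le g\le\min(a,b)+2$.

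A walk on $\mathbb Z_n$ that starts at 0, meets every layer and misses an edge of this gap needs at least $a+b+\min(a,b)\ge n-2=k$ steps. A walk missing no edge needs at least $n$ steps. An admissible tuple makes at most $k-1$ steps, so Lemma C.1 applies. It still applies if we lengthen a gap.

By Lemma C.2, counting fails for all $L\ge k+2+3t$. This includes all $L\ge k+6\log_2(k+2)$.

**Paths.** Put $n=L-6\ge k+2$ and place layers at $\pm2$. A path starting at the root cannot return to position 0. It therefore needs at least $n-2\ge k$ steps to meet both layers. Lemmas C.1 and C.2 apply. ∎

### D.3 Proof of Theorem 4.2, part 1

Let $W=(x_0,\dots,x_L)$ be a closed walk with trace $F$. By Lemma B.1, we need a walk from $x_0$ with at most $k-1$ steps that meets every cycle of $F$. Suppose there is none. Then $s=L-k+1\ge1$, and we cannot save $s$ steps from $W$ while meeting every cycle. The hypothesis on $L$ gives
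$$s\le6\log_2(k/s^3)-6. \tag{5}$$

The *interior* of a subwalk is obtained by dropping its first and last entries. A *lobe* of a walk is a shortest closed subwalk whose trace contains a cycle. A lobe exists whenever the walk's trace contains a cycle: the first step that completes a cycle closes such a subwalk. Consequently, the interior of a lobe has a tree as its trace.

*Erasing* a lobe replaces it by its first node. After disjoint lobes are erased, any edge between two unvisited nodes lies in the interior of an erased lobe. In particular, erasing a single lobe leaves no cycle unvisited.

**Step 1. Long subwalks have private cycles.** Let $d_i$ be the distance in $F$ from $x_0$ to $x_i$. Suppose that
$$b-a\ge\min(d_a,d_b)+s. \tag{6}$$
By symmetry, assume $d_a\le d_b$. Follow $W$ to $x_a$, return to $x_0$ by a shortest path, and follow $W$ backwards to $x_b$. This saves at least $s$ steps, so it misses a cycle. The nodes of that cycle occur only strictly between indices $a$ and $b$. We call it a *private cycle* of the subwalk.

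**Step 2. The walk travels far.** Put $R=\max_id_i$. We claim that $L<s^2(R+s)$.

Otherwise Step 1 gives $s^2$ lobes on disjoint index intervals. Each is shorter than $s$, since it could be erased alone. For every node lying in several of their interiors, declare two of those lobes to be in conflict. Each lobe has fewer than $s$ conflicts, so we can choose $s$ lobes without conflicts and erase them.

Every node lying in several interiors is still visited. An unvisited cycle would therefore lie within a single interior, which is impossible. We have saved at least $s$ steps, a contradiction.

**Step 3. Every doubling of the distance saves six steps.** Put $D_j=(2^j-1)s$ and $J=\lfloor\log_2(R/s+1)\rfloor$. Step 2 and (5) give $6J\ge s$.

For each $0\le j<J$, the walk crosses from distance $D_j$ to $D_{j+1}$ before reaching a fixed farthest node, and crosses back afterwards. Choose these subwalks $I,I'$ so that their interiors lie strictly between the two distances. Both satisfy (6), so both have private cycles.

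We save six steps by changing only these interiors. Different values of $j$ involve disjoint node sets, and every edge at an unvisited node belongs to an erased lobe. So the changes for different $j$ can be checked separately.

Take lobes $\Lambda,\Lambda'$ of the interiors of $I,I'$. By symmetry, assume $|\Lambda|\le|\Lambda'|$. If $|\Lambda'|\ge6$, erase $\Lambda'$ alone.

Otherwise the interior of $\Lambda'$ has a tree $P$ with at most four nodes as its trace. The interior of $\Lambda$ is a walk $ab$, $abc$ or $abcd$. Erase both lobes. For any step $e$ of this interior, detours of total length $2(|\Lambda|-3)$ from the first node of $\Lambda$ can visit an end of every other step:

- for $ab$, no detour is needed;
- for $abc$, visit $a$ or $c$;
- for $abcd$, visit $\{a,b\}$, $\{a,d\}$ or $\{c,d\}$.

The net saving is at least six, and any unvisited cycle lies in $P+e$. We are done unless every step $e$ joins two non-adjacent nodes of $P$. In that situation we proceed as follows.

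*Case $|\Lambda|=5$.* Both interiors lie within the at most four nodes of $P$. Visiting $\{a,b\}$ leaves at most two of them unvisited.

*Case $|\Lambda|=4$.* Here $\Lambda$ is a 4-cycle, so $a,b,c$ are distinct. Since $b$ is adjacent in $P$ to neither $a$ nor $c$, the interior of $\Lambda'$ is a path on four nodes with $b$ as an end. Visit $b$ by a detour of length 2 from the first node of $\Lambda'$. Only edges of $P$ remain between unvisited nodes.

*Case $|\Lambda|=3$.* Both $a$ and $b$ occur in $I'$, so the private cycle of $I$ uses no edge of $\Lambda$. Leave $I'$ unchanged. Erase $\Lambda$, and then erase a lobe of the remaining interior of $I$. Since $a,b$ are still visited, any edge between unvisited nodes lies in the interior of the second lobe, whose trace is a tree.

In every case we save at least six steps and still meet every cycle. The total saving is at least $6J\ge s$, a contradiction. ∎
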